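# Optimal Rates for Resilient Distributed Optimization with Dependent Trust Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic trust observations allow legitimate agents to minimize the sum of their objectives despite any number of malicious agents. If the observations are independent over time, the mean squared error can decay geometrically. We determine what is achievable when they are only strongly mixing, with coefficients at most $e^{-\varphi(k)}$ at lag $k$ for a positive nondecreasing $\varphi$. We assume a fixed network, a connected legitimate subgraph, a fixed trust margin, and smooth strongly convex objectives on a compact convex set. Geometric convergence in mean square can be guaranteed if and only if $\sum_k1/\varphi(k)<\infty$. In particular, exponentially fading memory is not enough. For $\varphi(k)=\lambda k$, the minimax error over all protocols is $\exp(-(1+o(1))\lambda T/(2\log_2T))$, whatever the margin. For coefficients of order $k^{-\kappa}$ it is $\Theta(T^{-\kappa})$. The main construction is a stationary binary process that mixes exponentially fast, although complementing $T$ consecutive bits changes probabilities by a factor of only $e^{O(T/\log T)}$. It also yields the exact worst-case large deviation rate for bounded, exponentially mixing sequences.

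## I. Introduction

In a cyberphysical network, a receiver can often estimate from the physical signal whether its sender is legitimate. Yemini, Nedić, Goldsmith and Gil [1] use such *trust observations* to solve distributed optimization problems exactly, even against a malicious majority. Each agent sums its observations of a neighbor and compares the sum with a threshold. Misclassifications become exponentially rare, and their algorithm has mean squared error $O(1/T)$. Dayı et al. [3] later obtained a geometric rate.

Both rates assume that observations are independent over time. Physical measurements have memory, and [1] points out that its almost sure classification argument survives whenever the error probabilities are summable. This does not tell us which *rates* survive.

We answer this question for mixing observations, with lower bounds that hold for every protocol. One might expect exponentially fading memory to cost only a constant factor in the exponent. We show that it rules out geometric convergence in mean square.

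### A. Related work

The trust model was developed for consensus in [2] and for optimization in [1], [3]. Akgün et al. [4] allow dependence through history-dependent attack decisions. They assume conditional independence of the observations and lower bounds on the conditional attack probabilities, and obtain near-exponential classification bounds. These works give guarantees for particular algorithms.

The closest results are in probability theory. For bounded, exponentially mixing sequences, the inequality of Merlevède, Peligrad and Rio [5] bounds the probability of a fixed deviation of the average by $\exp(-cT/(\log T\log\log T))$. Bryc and Dembo [6] prove a large deviation principle under a summability condition that covers mixing rates $\exp(-k(\log k)^{1+\delta})$. The positive half of our Theorem 2 is in that spirit.

Adamczak [7] shows that a logarithm is needed in variance-dependent Bernstein bounds for Markov chains. However, bounded functions of stationary geometrically ergodic chains still concentrate exponentially [8], so they cannot supply our example. We know of no earlier exponentially mixing bounded sequence whose averages fail to concentrate exponentially. For polynomial mixing, the order $T^{-\kappa}$ of deviation probabilities is known [9], [10], and Theorem 3 transfers it to arbitrary protocols.

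We borrow the hierarchical removal of gaps from [5], and majority voting over blocks from [11]. Our positivity proof uses the standard induction for polymer models [12], [13]. The reduction to testing is Le Cam's two-point method.

### B. Paper contribution

Under the assumptions of Section II, we prove the following.

1. For exponential mixing, we find the minimax error exponent, including its constant. It is attained without knowing the margin or the mixing rate.
2. We give a necessary and sufficient condition on the mixing profile for geometric convergence in mean square.
3. For mixing coefficients of order $k^{-\kappa}$, the rate $O(1/T)$ of [1] is achievable exactly when $\kappa\ge1$.
4. We find the sharp worst-case large deviation rate under exponential mixing. It shows that the factor $\log T$ in [5] cannot be removed, and that the threshold rule of [1] is suboptimal in this setting.

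### C. Paper organization

Section II states the model and Section III the algorithm. Section IV bounds its classification errors. Section V constructs the hard trust sequences, and Section VI derives the optimal rates. The appendices contain the proofs for the construction.

## II. Problem Formulation

Fix an undirected graph on $n$ agents with at least one edge. An unknown set $\mathcal L$ of agents is legitimate and the rest are malicious. The legitimate agents seek
$$x^\star_{\mathcal L}=\arg\min_{x\in\mathcal X}\frac1{|\mathcal L|}\sum_{i\in\mathcal L}f_i(x).$$

*Notation.* Intervals of time are sets of consecutive integers. We write $\oplus$ for addition modulo 2 and for symmetric difference, and $\mathbf 1_I$ for the indicator sequence of $I$. For a signed measure on a finite set, $\|\cdot\|$ is the $\ell_1$ norm.

### A. Trust values

At each time $t\ge0$, a legitimate agent $i$ observes $\alpha_{ij}(t)\in[0,1]$ for every neighbor $j$. The *strong mixing coefficient* of a sequence $(Y_t)$ is
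$$\operatorname{mix}(k)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|.$$
The supremum is over all times $s$, events $A$ determined by $(Y_t)_{t\le s}$, and events $B$ determined by $(Y_t)_{t\ge s+k}$.

The *absolute regularity* coefficient $\operatorname{reg}(k)$ is the supremum over $s$ of the total variation distance between the joint law of these two parts and the product of their laws. We always have $\operatorname{mix}(k)\le\operatorname{reg}(k)$.

Fix a margin $E\in(0,1/2)$ and a nondecreasing *profile* $\varphi:\{1,2,\dots\}\to(0,\infty)$.

**Assumption 1.** For every $i\in\mathcal L$ and every neighbor $j$:

(i) *[Margin]* At all times, $\mathbf E[\alpha_{ij}(t)]\ge\frac12+E$ if $j\in\mathcal L$, and $\mathbf E[\alpha_{ij}(t)]\le\frac12-E$ otherwise.

(ii) *[Mixing]* The sequence $(\alpha_{ij}(t))_t$ satisfies $\operatorname{mix}(k)\le e^{-\varphi(k)}$ for all $k\ge1$.

*Discussion:* Our upper bounds need neither stationarity nor independence across links. Our lower bounds use stationary sequences with means exactly $\frac12\pm E$ and with $\operatorname{reg}(k)\le e^{-\varphi(k)}$. Thus independence is the only assumption of [1] that they drop.

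### B. Assumptions on connectivity and objective functions

**Assumption 2.** The set $\mathcal L$ is nonempty and induces a connected subgraph.

**Assumption 3.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $\Delta>0$. On $\mathcal X$, each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient.

### C. Research objective

An *instance* specifies $\mathcal L$, the objectives, the law of the trust values and the malicious behavior, subject to Assumptions 1–3. Malicious agents may send arbitrary messages.

A *protocol* runs in synchronous rounds and produces $x_i(T)$ from the information available after rounds $0,\dots,T-1$. It may be randomized, use unlimited computation and message sizes, and depend on the graph and on $\mathcal X,\mu,L,E,\varphi$. We study
$$e^\star(T)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_{i\in\mathcal L}\ \mathbf E\|x_i(T)-x^\star_{\mathcal L}\|^2 .$$
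All asymptotics are as $T\to\infty$, with the graph and the parameters fixed.

## III. Algorithm

The algorithm uses epoch times $t_0<t_1<\cdots$, a block length $b(t)$, and a number of blocks $K(t)\le t/b(t)$.

**Algorithm 1** (agent $i$, during the epoch that starts at $t_l$).

1. For each neighbor $j$, form the first $K(t_l)$ consecutive blocks of $b(t_l)$ observations. Trust $j$ in this epoch if more than half of the blocks have average at least $1/2$.
2. Set $z=\Pi_{\mathcal X}(0)$, where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$.
3. In each successive group of $n$ rounds, broadcast $(i,\nabla f_i(z))$ and relay the labeled gradients received from trusted neighbors. Let $\bar g$ be the average of the collected gradients, one per label and including its own. Set $z\leftarrow\Pi_{\mathcal X}(z-\mu L^{-2}\bar g)$.
4. Use the final $z$ as $x_i(T)$ for $t_{l+1}\le T<t_{l+2}$.

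**Lemma 1.** Suppose that Step 1 at time $t_l$ misclassifies each neighbor with probability at most $p_{\rm err}(t_l)$. Then, for $t_{l+1}\le T<t_{l+2}$,
$$\mathbf E\|x_i(T)-x_{\mathcal L}^\star\|^2\le\Delta^2\Big[n^2p_{\rm err}(t_l)+(1-\mu^2/L^2)^{\lfloor(t_{l+1}-t_l)/n\rfloor}\Big].$$

*Proof.* If all classifications are correct, every legitimate agent collects exactly the legitimate gradients. All of them then perform the same projected gradient step. By strong convexity, Lipschitz continuity and nonexpansiveness of the projection, this step multiplies the squared error by at most $1-\mu^2/L^2$. Otherwise the squared error is at most $\Delta^2$. ∎

## IV. Learning Trusted Neighbors from Dependent Observations

Throughout this section, $Y_t\in[0,1]$ satisfies $\operatorname{mix}(k)\le e^{-\varphi(k)}$ and is cut into consecutive blocks of length $b$. A block is *$\delta$-atypical* if its average differs from its expectation by at least $\delta$. Step 1 can err only if at least half of its blocks are $E$-atypical.

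Integrating over level sets shows that $[0,1]$-valued functions of the past and of the future, at lag $k$, have covariance at most $e^{-\varphi(k)}$. Hence Chebyshev's inequality gives
$$\Pr(\text{a given block is }\delta\text{-atypical})\le\frac{1+2\sum_{k<b}e^{-\varphi(k)}}{b\delta^2}.\tag{1}$$

Let $p(m)$ be the supremum, over sets of $m$ distinct blocks, of the probability that all of them are $\delta$-atypical. If $\varphi$ is unbounded, let $\psi(x)=\min\{k:\varphi(k)\ge x\}$.

**Lemma 2.** For all $m,k\ge1$,
$$p(2m+k)\le p(m)^2+e^{-\varphi(kb)}.\tag{2}$$
Suppose that $\varphi$ is unbounded and $p(1)\le\frac12e^{-\theta}$ with $\theta>0$. Then for each $j\ge0$ there is an integer $m_j$ with
$$p(m_j)\le\tfrac12e^{-2^j\theta},\qquad m_j\le2^j\Big(2+\frac1b\sum_{i=1}^j2^{-i}\psi(2^i\theta+2)\Big).\tag{3}$$

*Proof.* Order the $2m+k$ blocks in time and discard the middle $k$. The two remaining groups are more than $kb$ time steps apart, which gives (2).

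Set $m_0=1$ and $m_j=2m_{j-1}+\lceil\psi(2^j\theta+2)/b\rceil$. The first bound in (3) follows by induction, because $\frac14+e^{-2}<\frac12$. Dividing the recursion by $2^j$ and summing gives the second. ∎

**Lemma 3.** Let $\varphi(k)=\lambda k+O(1)$ with $\lambda>0$. Put $s=\lceil(\ln t)^{3/4}\rceil$, $b=s^2$ and $K=\lfloor t/b\rfloor$. For fixed $\delta>0$ and $f\in(0,1]$, uniformly over the sequences $Y$,
$$\Pr(\text{at least }fK\text{ of the first }K\text{ blocks are }\delta\text{-atypical})\le\exp\Big(-(f-o(1))\frac{\lambda t}{\log_2t}\Big).$$

*Proof.* We first bound $p(1)$. Split a block into its $s$ residue classes modulo $s$. If the block is atypical, some class has a centered sum of magnitude at least $\delta s$.

Let $\xi_1,\dots,\xi_s$ be the centered terms of one class, or their negatives, and let $\zeta=\min\{4\delta,\lambda/2\}$. Apply the covariance bound repeatedly to the variables $e^{\zeta(\xi_r-1)}\in[0,1]$, and then use Hoeffding's lemma. This gives
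$$\Pr\Big(\sum_r\xi_r\ge\delta s\Big)\le e^{-\zeta\delta s}\big(e^{\zeta^2s/8}+s\,e^{\zeta s-\varphi(s)}\big).$$
Both terms decay exponentially in $s$. A union bound gives $p(1)\le\frac12e^{-c_0s}$ for some $c_0>0$ and all large $t$.

Fix $\varepsilon\in(0,1)$. Choose $j\le\log_2t$ and $\theta\in(c_0s/2,c_0s]$ such that
$$2^j\theta=(1-\varepsilon)f\lambda t/\log_2t.$$
Since $\psi(x)\le x/\lambda+O(1)$, (3) yields
$$m_jb\le2^j\theta\,\big(j/\lambda+O(s)\big)\le(1-\varepsilon+o(1))ft.$$
Thus $m_j\le fK$ for large $t$, and the probability in question is at most $2^Ke^{-2^j\theta}$. Finally, $K=o(t/\log t)$ and $\varepsilon$ is arbitrary. ∎

## V. Trust Sequences That Are Cheap to Flip

We want a process that mixes quickly but can imitate the opposite type of agent for a long time. A first attempt is to flip random intervals independently. This fails, because a flipped interval correlates its two ends.

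We therefore accompany each flip by signed corrections that cancel it exactly whenever a moderately long stretch of the interval is unobserved. The main task is to show that the resulting signed measure is a probability measure.

**Definition 1.** Fix $\sigma\ge4$. A *design* consists of a set $\mathcal A$ of positive integer lengths, with $1\in\mathcal A$, and the following data for each $\ell\in\mathcal A$:

- a *cost* $c_\ell$;
- a family of $M_\ell\ge1$ nonempty subintervals of $[1,\ell]$, called *holes*;
- an integer $k_\ell\ge1$ such that any $k_\ell$ consecutive points of $[1,\ell]$ contain a hole.

A *tiling* of a finite set is a partition into intervals with lengths in $\mathcal A$. Its cost is the sum of their costs. With $\sigma_\ell=M_\ell+3\ln\ell+\sigma$, we require:

**(C1)** $c_\ell\ge\varphi(k_\ell)+\sigma_\ell$.

**(C2)** After any nonempty family of holes is removed from $[1,\ell]$, the remainder has a tiling of cost at most $c_\ell-\sigma_\ell$.

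Let $h(a)$ be the least cost of tiling an interval of length $a$.

**Proposition 1.** Every design yields a stationary process $X\in\{0,1\}^{\mathbb Z}$ with the following properties:

(a) $\Pr(X_0=1)\le20e^{-\sigma}$.

(b) $\operatorname{reg}(k)\le e^{-\varphi(k)}$ for all $k\ge1$.

(c) $\Pr(X\oplus\mathbf 1_I\in B)\ge e^{-h(|I|)}\Pr(X\in B)$ for every finite interval $I$ and every event $B$ that depends on finitely many coordinates.

**Proposition 2.** Fix any $\sigma\ge4$.

(a) If $\varphi(k)=\lambda k+O(1)$ with $\lambda>0$, then for every $\varepsilon>0$ there is a design with $h(a)\le(1+3\varepsilon+o(1))\lambda a/\log_2a$.

(b) If $\sum_k1/\varphi(k)=\infty$, there is a design with $h(a)=o(a)$.

Appendices A and B prove these propositions. We now convert such processes into optimization instances. For a binary process $X$, observed at times $0,\dots,T-1$, define its *overlap*
$$\Omega_T=\sum_{v\in\{0,1\}^T}\min\{\Pr(X=v),\Pr(1-X=v)\}.$$

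**Lemma 4.** Let $X$ be a stationary binary process with $\operatorname{reg}(k)\le e^{-\varphi(k)}$ and $\rho=\Pr(X_0=1)\le\frac12-E$. Let $\mathcal L$ be any connected set of at least two agents.

There are $u\in\mathcal L$ and two instances, with legitimate sets $\mathcal L$ and $\mathcal L\setminus\{u\}$, with the following property. For every protocol, every $T$ and every $i\in\mathcal L\setminus\{u\}$, the mean squared error of $x_i(T)$ is at least $\Delta^2\Omega_T/4$ in one of them.

Moreover, the process of Proposition 1 satisfies
$$\Omega_T\ge\exp\big(-\max\{h(\lfloor T/2\rfloor),h(\lceil T/2\rceil)\}\big).\tag{4}$$

*Proof.* Let $u$ be a leaf of a spanning tree of $\mathcal L$, and take $x',x''\in\mathcal X$ at distance $\Delta$. Put $f_i(x)=\frac\mu2\|x-x'\|^2$ for $i\ne u$, and
$$f_u(x)=\tfrac\mu2\big\|x-x'-|\mathcal L|(x''-x')\big\|^2 .$$
The optimum is $x''$ if $u$ is legitimate and $x'$ if it is not.

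The legitimate neighbors of $u$ observe
$$\alpha_{iu}(t)=\frac12\pm\frac{E(1-2X_t)}{1-2\rho},$$
with the plus sign exactly when $u$ is legitimate. All other trust values are the appropriate constants $\frac12\pm E$. Assumption 1 holds in both instances.

When $u$ is malicious, it follows the protocol with objective $f_u$ and the constant observations it would otherwise have received. The other malicious agents send the same fixed messages in both instances.

Consequently, $x_i(T)$ is the same randomized function of $X$ in one instance and of $1-X$ in the other. Every point $x$ satisfies $\|x-x'\|^2+\|x-x''\|^2\ge\Delta^2/2$. The two errors therefore sum to at least $\Delta^2\Omega_T/2$.

For (4), let $v'$ be $v$ with its first $\lfloor T/2\rfloor$ bits flipped. Each of $v$ and $1-v$ is obtained from $v'$ by flipping one half. By Proposition 1(c), both have probability at least $\Pr(X=v')$ times the right side of (4). Summing over $v$ proves the claim. ∎

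*Discussion:* When $|\mathcal L|=2$, only one link has random trust values. The minimax results below therefore remain true if different links are required to be independent.

## VI. Optimal Convergence Rates

### A. Exponentially fading memory

**Theorem 1.** Let Assumptions 1–3 hold with $\varphi(k)=\lambda k+O(1)$ and $\lambda>0$. Then
$$e^\star(T)=\exp\Big(-(1+o(1))\frac{\lambda T}{2\log_2T}\Big).$$
Algorithm 1 attains this rate with parameters that depend on neither $E$ nor $\lambda$.

*Proof.* Use the blocks of Lemma 3, with $t_0=3$ and $t_{l+1}=t_l+\lceil t_l/\sqrt{\ln t_l}\rceil$. In Lemma 1 we then have $t_l/T\to1$, and the second term is at most $\exp(-cT/\sqrt{\ln T})$ for some $c>0$. Lemma 3 with $\delta=E$ and $f=1/2$ bounds the first term as required.

For the lower bound, choose $\sigma\ge4$ with $20e^{-\sigma}\le\frac12-E$. Propositions 1 and 2(a) and Lemma 4 give
$$-\ln e^\star(T)\le(1+3\varepsilon+o(1))\frac{\lambda T}{2\log_2T}$$
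for every $\varepsilon>0$. ∎

### B. The threshold for geometric convergence

**Theorem 2.** Let Assumptions 1–3 hold.

(a) If $\sum_k1/\varphi(k)<\infty$, then $e^\star(T)\le Ce^{-cT}$ for some $C,c>0$.

(b) If $\sum_k1/\varphi(k)=\infty$, there are two fixed instances such that, for every protocol, the larger of its two mean squared errors at time $T$ is at least $e^{-o(T)}$. Hence no protocol converges geometrically in mean square on both.

*Proof.* Part (b) follows from Propositions 1 and 2(b) and Lemma 4, with $\sigma$ as above.

For (a), note that $\psi(y)=1+|\{k:\varphi(k)<y\}|$. Therefore
$$S:=\sum_{i\ge1}2^{-i}\psi(13\cdot2^i)\le1+\sum_k\frac{26}{\varphi(k)}<\infty.$$
By (1), we can fix $b\ge S$ so large that $p(1)\le\frac12e^{-12}$ for $\delta=E$. Lemma 2 with $\theta=12$ gives $m_j\le3\cdot2^j$.

For $m\ge3$, take the largest $j$ with $3\cdot2^j\le m$. Then $2^j>m/6$, so $p(m)\le e^{-2m}$. With $K=\lfloor t/b\rfloor\ge5$, a union bound gives $p_{\rm err}(t)\le2^Ke^{-K}$. Now apply Lemma 1 with $t_{l+1}=2t_l$. ∎

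*Discussion:* Even the superexponential mixing rate $e^{-k\ln k}$ falls under (b), whereas $e^{-k(\ln k)^{1+\delta}}$ falls under (a) for every $\delta>0$. In particular, no change of algorithm can extend the geometric mean square guarantee of [3] to all exponentially mixing observations.

### C. Polynomially fading memory

**Theorem 3.** Let Assumptions 1–3 hold with $\varphi(k)=\kappa\ln k+O(1)$ and $\kappa>0$. Then $e^\star(T)=\Theta(T^{-\kappa})$.

*Proof.* Let $\kappa'=\min\{\kappa,1/2\}$ and $\delta=E$. By (1), $p(1)=O(b^{-\kappa'})$. Fix $j\ge0$ with $2^j\kappa'\ge\kappa$. Applying (2) $j$ times with $k=1$ gives $p(2^{j+1}-1)=O(b^{-\kappa})$. With $K=2^{j+2}$ and $b=\lfloor t/K\rfloor$, we obtain $p_{\rm err}(t)=O(t^{-\kappa})$. Lemma 1 with $t_{l+1}=2t_l$ gives the upper bound.

For the lower bound, independent flips suffice. Select each interval whose length $\ell$ is a power of two with probability $\tau\ell^{-1-\kappa}$, independently. Let $X_t$ be the parity of the number of selected intervals containing $t$. This number has mean $O(\tau)$.

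Some selected interval contains $[0,k]$ with probability $O(\tau k^{-\kappa})$. Without such intervals, the past and the future are independent. Hence $\operatorname{reg}(k)=O(\tau k^{-\kappa})$, and Lemma 4 applies for small $\tau>0$.

Take a power of two $\ell\in[2T,4T)$, and fix $T$ intervals of length $\ell$ that contain $[0,T-1]$. An odd number of them is selected with probability
$$\pi=\tfrac12\big(1-(1-2\tau\ell^{-1-\kappa})^T\big)=\Theta(T^{-\kappa}),\qquad\pi\le\tfrac12.$$
This event complements the whole observation window and is independent of all other selections. So the laws of $X$ and $1-X$ on the window both dominate $\pi$ times the law generated by the other selections. Thus $\Omega_T\ge\pi$. ∎

### D. The cost of summing trust values

**Theorem 4.** Let $\varphi(k)=\lambda k+O(1)$ with $\lambda>0$, and let $0<q<x<1$. Over all sequences $Y_t\in[0,1]$ with $\mathbf EY_t\le q$ and $\operatorname{mix}(k)\le e^{-\varphi(k)}$,
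$$\sup_Y\Pr\Big(\frac1T\sum_{t=0}^{T-1}Y_t\ge x\Big)=\exp\Big(-(1+o(1))\frac{x-q}{1-q}\cdot\frac{\lambda T}{\log_2T}\Big).$$
The same holds if the supremum is restricted to stationary sequences with mean $q$ and $\operatorname{reg}(k)\le e^{-\varphi(k)}$.

*Proof.* Let $f^\star=(x-q)/(1-q)$. Given $0<f<f^\star$, choose $\delta>0$ with $f+(1-f)(q+\delta)<x$. For large $T$, the event forces at least $fK$ blocks to be $\delta$-atypical. Lemma 3 gives the upper bound.

Given $f\in(f^\star,1)$, take $X$ from Propositions 1 and 2(a). Choose $\sigma$ so large that $\rho=\Pr(X_0=1)$ satisfies $\rho\le q$ and $f(1-\rho)+(1-f)q>x$. Put $Y_t=q'+(1-q')X_t$ with $q'=(q-\rho)/(1-\rho)$, so that $\mathbf EY_t=q$.

Let $I$ consist of the first $\lceil fT\rceil$ times. By (1), the averages of $X$ over $I$ and over the remaining times tend to $\rho$ in probability. If $X$ is replaced by $X\oplus\mathbf 1_I$, the average of $Y$ therefore exceeds $x$ with probability tending to one. By Proposition 1(c), the original event has probability at least $(1-o(1))e^{-h(|I|)}$. Let $f\downarrow f^\star$ and $\varepsilon\downarrow0$. ∎

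*Discussion:* The rule of [1] trusts $j$ when $\sum_t(\alpha_{ij}(t)-\frac12)\ge0$. Taking $q=\frac12-E$ and $x=\frac12$ shows that its worst-case misclassification exponent is $2E/(1+2E)$, in units of $\lambda T/\log_2T$. The block vote achieves $1/2$. At the margin $E=0.05$ used in the experiments of [1], these exponents differ by a factor of $5.5$. A sum lets a short stretch of extreme values outweigh a long typical stretch, while a vote counts every block equally.

## VII. Conclusions

The memory of the trust observations limits how fast any resilient protocol can converge. Under Assumptions 1–3, geometric convergence in mean square can be guaranteed exactly when $\sum_k1/\varphi(k)<\infty$. Under exponential mixing, the optimal exponent is asymptotic to $\lambda T/(2\log_2T)$ and does not involve the margin. The rate $O(1/T)$ is optimal for mixing coefficients of order $1/k$.

These results are asymptotic and worst-case. More structured models, such as finite irreducible aperiodic Markov chains, still permit geometric rates. Our example shows that this conclusion requires more than their exponential mixing rate.

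## Appendix A: Proof of Proposition 1

Call an interval $J\subset\mathbb Z$ with $|J|\in\mathcal A$ a *rod*. Give it the translated holes and the weight $w_J=4e^{-c_{|J|}}<1$. For a nonempty family $S$ of its holes, let $C(J,S)$ be the set of rods in the tiling from (C2). Put $C(J,\emptyset)=\{J\}$.

Let $V$ be the set of rods inside $[-z,z]$. On the finite group of subsets of $V$ under $\oplus$, define the convolution
$$P=\mathop{\ast}_{J\in V}\Big(\delta_\emptyset+w_J\sum_S(-1)^{|S|}\delta_{C(J,S)}\Big).\tag{5}$$
Here $\delta$ denotes a point mass, and $S$ ranges over all families of holes of $J$. Every factor has total mass one, and hence so does $P$.

**Step 1: Expansion.** A *correction* is a pair $e=(J,S)$ with $S\ne\emptyset$. Its *owner* is $J$ and its *support* is $\bar e=\{J\}\cup C(J,S)$.

For a set $F$ of corrections, let $\bar F$ be the union of their supports, $O_F$ the set of their owners, and $Q_F=\bigoplus_{e\in F}C(e)$.

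Each factor in (5) is $\delta_\emptyset+w_J\delta_{\{J\}}$ plus correction terms. Expanding gives, for $R\subset V$,
$$P(R)=\prod_{J\in R}w_J\cdot\sum_Fa_R(F).$$
Here $a_R(F)=0$ if two corrections share an owner or if $(R\oplus Q_F)\cap O_F\ne\emptyset$. Otherwise
$$a_R(F)=\prod_{(J,S)\in F}(-1)^{|S|}w_J\prod_{I\in Q_F\setminus R}w_I\prod_{I\in Q_F\cap R}w_I^{-1}.$$

Thus $a_R(\emptyset)=1$, and $a_R$ is multiplicative over sets of corrections with disjoint supports. The value $a_R(F)$ depends on $R$ only through $R\cap\bar F$. Also,
$$|a_R(F)|\le\prod_{e\in F}u_e,\qquad u_{(J,S)}:=w_J\prod_{I\in C(J,S)}w_I^{-1}.$$

If the owner of $e$ has length $\ell$, then (C2) gives $u_e4^{|\bar e|}\le16e^{-\sigma_\ell}$. A rod $J$ lies in $\bar e$ only if the owner of $e$ contains $J$. At most $\ell$ rods of length $\ell$ do so. Hence
$$\sum_{e:\,J\in\bar e}u_e4^{|\bar e|}\le\sum_{\ell\in\mathcal A}16\,\ell\,2^{M_\ell}e^{-\sigma_\ell}\le27e^{-\sigma}\le1.\tag{6}$$

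**Step 2: Positivity.** Call two corrections adjacent if their supports intersect. Let $W_m(J)$ be the sum of $\prod_{e\in\Gamma}u_e2^{|\bar e|}$ over connected sets $\Gamma$ with $1\le|\Gamma|\le m$ and $J\in\bar\Gamma$.

Delete from such a $\Gamma$ a correction $e$ with $J\in\bar e$. The remaining components have disjoint supports, and each of them meets $\bar e$. Starting from $W_0=0$, induction and (6) give
$$W_m(J)\le\sum_{e:\,J\in\bar e}u_e2^{|\bar e|}\prod_{I\in\bar e}\big(1+W_{m-1}(I)\big)\le1.\tag{7}$$

For $U\subset V$, put $Z_R(U)=\sum_{\bar F\subset U}a_R(F)$, so that $Z_R(\emptyset)=1$. We claim that $Z_R(U)>0$ and
$$\frac12\le\frac{Z_R(U)}{Z_R(U\setminus\{J\})}\le\frac32\qquad\text{for all }J\in U.\tag{8}$$

We use induction on $|U|$. Separating the component of $F$ whose support contains $J$ gives
$$Z_R(U)-Z_R(U\setminus\{J\})=\sum_{\substack{\Gamma\text{ connected}\\J\in\bar\Gamma\subset U}}a_R(\Gamma)\,Z_R(U\setminus\bar\Gamma).$$
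By the induction hypothesis,
$$0<Z_R(U\setminus\bar\Gamma)\le2^{|\bar\Gamma|-1}Z_R(U\setminus\{J\}).$$
By (7), the sum over $\Gamma$ therefore has magnitude at most $\frac12Z_R(U\setminus\{J\})$. This proves (8), so $P$ is a probability measure.

The quantity $Z_R(V\setminus\{J\})$ does not depend on whether $J\in R$. Hence (8) also gives
$$\frac{w_J}3\le\frac{P(R\cup\{J\})}{P(R)}\le3w_J\qquad(J\notin R).\tag{9}$$

**Step 3: The process.** Draw $R$ from $P$, and let $X=\bigoplus_{J\in R}\mathbf 1_J$. By (9) and (C1),
$$\Pr(X_0=1)\le\sum_{J\ni0}3w_J\le12e^{-\sigma}\sum_{\ell\ge1}\ell^{-2}\le20e^{-\sigma}.$$
Moreover, (9) implies $P(R\oplus\{J\})\ge e^{-c_{|J|}}P(R)$ for all $R$. Applying this to the rods of a cheapest tiling of $I$ proves (c) for $I\subset[-z,z]$.

Let $A$ be a finite set of times. The map $R\mapsto X|_A$ is a group homomorphism. The law of $X|_A$ is therefore
$$\mathop{\ast}_{J\in V}(\delta_0+\nu_J^A),\qquad\nu_J^A=w_J\sum_S(-1)^{|S|}\delta_{\mathbf 1_{A\cap(J\setminus\bigcup S)}}.\tag{10}$$

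If some hole $H$ of $J$ misses $A$, then $\nu_J^A=0$, because the terms $S$ and $S\oplus\{H\}$ cancel. In particular, this holds when $J$ misses $A$. In all cases, (C1) gives
$$\|\nu_J^A\|\le2^{M_\ell}w_J\le4e^{-\sigma}\ell^{-3}e^{-\varphi(k_\ell)},\qquad\ell=|J|.\tag{11}$$

These norms are summable over the rods meeting $A$. Thus (10) converges absolutely as $z\to\infty$ to the convolution over all rods. The limits are consistent, shift-invariant probability measures. They define a stationary process that satisfies (a) and (c).

**Step 4: Mixing.** Let $A=A_-\cup A_+$, where $A_-\subset(-\infty,0]$ and $A_+\subset[k,\infty)$ are finite. Let $P_A$ be the law of $X|_A$, with marginals $P_-$ and $P_+$.

The factors belonging to rods that meet at most one of $A_-$ and $A_+$ convolve to a product $Q_-\otimes Q_+$ of signed measures, each of total mass one.

A rod that meets both sets contains $[0,k]$. If its length $\ell$ has $k_\ell\le k-1$, then one of its holes lies in $[1,k-1]$, and its factor is $\delta_0$. By (11), the remaining rods have total norm
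$$s:=\sum_J\|\nu_J^A\|\le7e^{-\sigma}e^{-\varphi(k)}\le\tfrac12.$$

Inverting their factors by geometric series, and using $\|P_A\|=1$, gives
$$\|P_A-Q_-\otimes Q_+\|\le\prod_J(1-\|\nu_J^A\|)^{-1}-1\le2s.$$
Taking marginals gives $\|P_\pm-Q_\pm\|\le2s$, and so $\|P_-\otimes P_+-Q_-\otimes Q_+\|\le6s$. Therefore
$$\tfrac12\|P_A-P_-\otimes P_+\|\le4s\le28e^{-\sigma}e^{-\varphi(k)}\le e^{-\varphi(k)}.$$
Taking the supremum over $A_-$ and $A_+$ proves (b). ∎

## Appendix B: Proof of Proposition 2

**Part (a).** Put $\Lambda=(1+3\varepsilon)\lambda$. For a constant $B\ge1$, define the increasing convex function
$$N(x)=\frac x\Lambda\log_2\Big(1+\frac xB\Big),\qquad x\ge0.$$
If $x=x_1+\dots+x_r$ with all $x_i\ge0$, convexity gives
$$\sum_iN(x_i)\ge rN(x/r)\ge N(x)-\frac{x\log_2r}\Lambda\ge N(x)-\frac{(r-1)x}\Lambda.\tag{12}$$

Let $\mathcal A$ contain all positive integers, and set $c_\ell=N^{-1}(\ell)$. Then $h(\ell)\le c_\ell\sim\Lambda\ell/\log_2\ell$, as required. It remains to choose the holes and verify (C1) and (C2).

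Fix $\ell$, write $c=c_\ell$, and put
$$g=\lceil(1+\varepsilon)c/\Lambda\rceil,\qquad s=\lceil\varepsilon c/\Lambda\rceil.$$
If $g\ge\ell$, use the single hole $[1,\ell]$ and $k_\ell=\ell$. Otherwise use all intervals of length $g$ in $[1,\ell]$ that start at one of $1,1+s,1+2s,\dots$, and set $k_\ell=g+s$.

We have $\ell\le c\log_2(1+c)/\Lambda$ and $M_\ell\le1+\log_2(1+c)/\varepsilon$. Thus $\sigma_\ell=O(\ln c)$ for large $c$, uniformly in $B$. Since $c\ge N^{-1}(1)\to\infty$ as $B\to\infty$, we may assume that $c$ exceeds any fixed constant, simultaneously for all $\ell$. Condition (C1) then follows from
$$\varphi(k_\ell)+\sigma_\ell\le\frac{1+2\varepsilon}{1+3\varepsilon}\,c+O(\ln c)\le c.$$

For (C2), remove a nonempty family of holes. An empty remainder has cost zero, so suppose it consists of $r\ge1$ maximal intervals, of lengths $a_1,\dots,a_r$. Then
$$\sum_ia_i\le\ell-\max\{r-1,1\}\,g.$$
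Use these intervals as the tiling, and suppose that their total cost exceeds $x=c-\sigma_\ell$. Choose $0\le x_i\le c_{a_i}$ with sum $x$. By (12),
$$\sum_ia_i\ge N(x)-(r-1)c/\Lambda.$$
The two inequalities imply $N(c)-N(x)\ge\varepsilon c/\Lambda$. On the other hand, convexity gives
$$N(c)-N(x)\le\sigma_\ell N'(c)\le\sigma_\ell\,\frac{\log_2(1+c)+2}\Lambda=O(\ln^2c).$$
This is a contradiction when $B$ is large.

**Part (b).** Start with $\mathcal A=\{1\}$, the hole $\{1\}$, $k_1=1$ and $c_1=u_0:=\varphi(1)+1+\sigma$. Let $g_i=16^i$. We add at most one length at each stage $i\ge1$, and maintain the following property:
$$\text{every interval of length }a\text{ has a tiling of cost at most }u_i(a+g_i).\tag{13}$$
It holds for $i=0$.

At stage $i$, write $u=u_{i-1}$ and $g=g_i$, and put
$$M=\Big\lceil\frac{\varphi(2g)}{ug}\Big\rceil+1,\qquad\ell=Mg.$$
Take as holes the $M$ consecutive blocks of length $g$, and let $k_\ell=2g$. If $\sigma_\ell>ug/4$, skip the stage and set $u_i=u$. Otherwise add $\ell$ to $\mathcal A$, with
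$$c_\ell=u(\ell-g/2),\qquad u_i=\frac{c_\ell}\ell=u\Big(1-\frac1{2M}\Big)\ge\frac{3u}4.$$
Since $\ell-\varphi(2g)/u\in[g,2g)$ and the $u_i$ are nonincreasing, the added lengths are strictly increasing.

For an added length,
$$c_\ell-\sigma_\ell\ge u(\ell-3g/4)\ge ug(M-1)\ge\varphi(2g),$$
which is (C1).

Removing $r\ge1$ holes leaves at most $r+1$ intervals, of total length $\ell-rg$. By (13) for stage $i-1$, they can be tiled at cost at most
$$u\big(\ell-rg+(r+1)g/16\big)\le u(\ell-7g/8)\le c_\ell-\sigma_\ell,$$
which is (C2).

To verify (13), tile an interval of length $a$ with as many copies of length $\ell$ as fit. Tile the remainder, of length less than $\ell$, as in the previous stage. The cost is at most
$$u_ia+(u-u_i)\ell+ug/16=u_ia+9ug/16\le u_i(a+g).$$

Finally, suppose that $u_i\ge u_\infty>0$ for all $i$. Call stage $i$ *good* if $\varphi(2g_i)\le g_i^{3/2}$. At good stages $\sigma_\ell=O(\sqrt{g_i})$, so only finitely many of them are skipped.

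By Cauchy condensation, $\sum_ig_i/\varphi(2g_i)=\infty$. The stages that are not good contribute at most $\sum_ig_i^{-1/2}<\infty$ to this sum. At stage $i$ we have $M\le2+\varphi(2g_i)/(u_\infty g_i)$, so the sum of $1/M$ over the executed stages diverges. The product of the factors $1-1/(2M)$ is then zero, a contradiction.

Hence $u_i\to0$, and (13) gives $h(a)=o(a)$. ∎
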